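# The adaptive ridge procedure for $L_0$ segmentation: exact recovery and detection boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive ridge procedure (AR) was designed to imitate $L_0$ penalized segmentation by a sequence of ridge fits. Which change points it returns has so far been known only from simulations. We study this question for Gaussian noise and the standard initial weights. If the penalty $\lambda$ exceeds $\frac14\log n$ by a constant factor, AR returns exactly the $L_0$ solution for well separated jumps. Below this level it finds change points in pure noise. The rescaling factor 4, known from orthogonal designs, is therefore exact for false positives. For power no rescaling works. A jump of size $a$ at distance $L$ from the end of the sequence is found above the sharp threshold $L=4\lambda^{7/4}/a^4$ and lost below it. For weak jumps we obtain the detection boundary, which has infinitely many phases. It shows that the loss against exact segmentation exceeds every power of $\log n$.

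## 1. Introduction

Cutting a noisy sequence into pieces of constant mean is a classical use of penalized model selection. The standard criterion adds to the residual sum of squares a penalty $\lambda_0$ for each change point. It can be minimized by dynamic programming, and its statistical behavior is well understood [2, 13, 14]. With $\lambda_0$ of order $\log n$, it notices a segment of height $a$ and length $L$ once the energy $a^2L$ exceeds a multiple of $\log n$.

Rippe et al. [12] replaced the combinatorial search by iteratively reweighted ridge fits. Frommlet and Nuel [7] developed this into the general adaptive ridge procedure. They showed that, under an orthogonal design, AR with penalty $\lambda$ acts like the $L_0$ criterion with $\lambda_0=4\lambda$. For segmentation they calibrated a factor 6 by simulation and noted that it might grow with $n$. The method has since been extended to splines [8] and graphs [9].

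Existing theory does not cover this original application. Oracle properties of AR, also called broken adaptive ridge, were proved in [4], and for fused penalties in [5]. They concern regressions with far fewer parameters than observations. Segmentation has $n$ parameters and almost collinear regressors. Convergence of the iteration is reviewed in [1]. Its objective is a discrete Perona–Malik functional, which has been studied deterministically [3, 11]. To our knowledge, no earlier result identifies the change points that AR selects from noisy data.

This article determines when AR reproduces exact segmentation and when it fails. The key is that the first iterations smooth the data with bandwidths $\lambda^{1/2},\lambda^{5/4},\lambda^{19/8},\dots$. A jump survives only if its segment is long enough at the moment when it emerges from this cascade. Section 2 gives the procedure, the results and the basic tools. Section 3 treats pure noise and Section 4 treats signals with jumps. Section 5 is a discussion.

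## 2. General Procedure

### The Problem

We observe $y_i=f_i+\varepsilon_i$, $1\le i\le n$, with independent standard normal errors. A *site* is an index $1\le i<n$, and $\nabla f_i=f_{i+1}-f_i$ is the jump at $i$. Let $P_S$ be the orthogonal projection onto the vectors that jump only in the set $S$. Exact segmentation returns
$$S_0=\arg\min_S\ \|y-P_Sy\|^2+\lambda_0|S| .$$

**Definition 2.1 (AR).** Let $t_i^{(0)}=1$, and for $k\ge1$ let
$$\mu^{(k)}=\arg\min_\mu\ \|y-\mu\|^2+\lambda\sum_i\Big(\frac{\nabla\mu_i}{t_i^{(k-1)}}\Big)^2,\qquad \theta^{(k)}=\nabla\mu^{(k)},\qquad t_i^{(k)}=\sqrt{(\theta_i^{(k)})^2+\delta^2}.$$
The selected set is $\hat S=\{i:\limsup_k|\theta_i^{(k)}|>\delta\}$. All other sites are *discarded*.

This is the iteration of [7, Section 4.2], with weights $w_i=t_i^{-2}$. We assume $0\le\delta=o(n^{-3/2})$. If $t_i=0$, the penalty is read as the constraint $\nabla\mu_i=0$.

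For a jump at $\tau$, let $\hat\tau$ be the least squares estimate of $\tau$ when all levels and all other change points are known. It satisfies $\hat\tau-\tau=O_P(1)$ for jumps of fixed size [10].

### The Results

All conclusions below hold with probability tending to one as $n\to\infty$. The number $\gamma>0$ is fixed and small.

**Theorem 1.** *Let $f$ have a fixed number $K\ge0$ of jumps, of fixed nonzero sizes, and let all its segments have length at least $(\log n)^4$.*

*(a) If $\lambda/\log n\to c>1/4$ and $\lambda_0/\log n\to c_0>1$, with $c$ and $c_0$ finite, then $\hat S=S_0=\{\hat\tau_1,\dots,\hat\tau_K\}$.*

*(b) Let $K=0$. If $\limsup\lambda/\log n<1/4$, then $\hat S\ne\emptyset$. If $\limsup\lambda_0/\log n<1$, then $S_0\neq\emptyset$.*

In the next two theorems, $c\log n\le\lambda\le(\log n)^C$ for some constants $c>1/4$ and $C$. The signal is $f_i=a\mathbf 1(i\le L)$ with $L\le n/2$.

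**Theorem 2.** *Let $a\neq0$ be fixed. If $L\le(4-\gamma)\lambda^{7/4}/a^4$, then $\hat S=\emptyset$. If $L\ge(4+\gamma)\lambda^{7/4}/a^4$, then $\hat S=\{\hat\tau\}$.*

**Theorem 3.** *Let $a=\lambda^{-\alpha}$ with $\alpha\ge0$ fixed. Let $e$ be the smallest of the numbers $(3/2)^k-1$, $k\geq1$, that exceeds $2\alpha$, and put*
$$B(\alpha)=\max\Big\{\frac32+4\alpha+\frac e2,\ \ \frac74+8\alpha-\frac{5e}4\Big\}.$$
*If $L\ge\lambda^{B(\alpha)+\gamma}$, then $\hat S$ contains a site within distance $\lambda^{e+\gamma}$ of the jump. If $L\le\lambda^{B(\alpha)-\gamma}$, then $\hat S=\emptyset$. The second statement also holds when the segment lies in the interior.*

The function $B$ is continuous and piecewise linear, with slopes 4 and 8 in alternation. It satisfies
$$(11+36\alpha)/7\le B(\alpha)\le(7+22\alpha)/4,$$
and it meets each bound infinitely often. For exact segmentation with $\lambda_0=4\lambda$, the exponent $1+2\alpha$ suffices.

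**Corollary 4.** *Let $\lambda=\lambda_n$ be any penalties for which $P(\hat S=\emptyset)$ stays bounded away from zero under pure noise. Fix $A>1$, and take $a=(\log n)^{-A}$ and $L=\lfloor(\log n)^{3A}\rfloor$. Then AR selects no site within distance $L$ of the jump, although $a^2L\sim(\log n)^A$.*

### Analytic considerations

Let $Y,F,W$ be the partial sums of $y,f,\varepsilon$. Consider one step with input $t$, and mark its output by $+$. Put $v_i=t_i^2/\lambda$ and $R_i=\sum_{l\le i}(\mu_l^+-y_l)$. The normal equations are $\theta_i^+=v_iR_i$ and $R_0=R_n=0$. Differencing gives $(T+\operatorname{diag}v)R=\nabla y$, where $T$ is tridiagonal with entries $-1,2,-1$. Let $G=(T+\operatorname{diag}v)^{-1}$, $g_i=G_{ii}$ and $N=G\nabla\varepsilon$. Then
$$R=G\nabla f+N,\qquad (t_i^+)^2=\rho_i^2t_i^2+\delta^2,\qquad \rho_i=\sqrt{v_i/\lambda}\,|R_i|. \tag{1}$$
The notation $R^{(k)},g^{(k)}$ refers to step $k$. Since $Y+R$ is the partial sum of $\mu^+$, second differences at lag $r$ satisfy
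$$\Delta_r(Y+R)_i=\sum_{|l-i|<r}(r-|l-i|)\,\theta_l^+,\qquad \Delta_rX_i:=X_{i+r}-2X_i+X_{i-r}. \tag{2}$$

We need some standard properties of the Green function $G$.

**Lemma 2.1.** *The following hold for every $v\ge0$.*

*(a) $0\le G_{il}\le g_i\le\min(i,1/v_i)$ and $G_{il}\le g_ig_l/|i-l|$. Both $G_{il}$ and $g_l$ are 1-Lipschitz in $l$.*

*(b) There is a probability $\pi_i$ on $\{0,\dots,n\}$, with $\pi_i(l)=G_{il}v_l$ at all sites $l$, such that every sequence $X$ satisfies $\sum_l\pi_i(l)(X_l-X_i)=\sum_lG_{il}\Delta_1X_l$. In particular $R_i=\sum_l\pi_i(l)(Y_l-Y_i)$ and $\sum_l\pi_i(l)|l-i|=2g_i$.*

*(c) $g_i\le r+1/\sum_{|l-i|\le r}v_l$. If $r\le i$ and $r'\le n-i$, then $1/g_i\le 1/r+1/r'+\sum_{i-r<l<i+r'}v_l$.*

*(d) The hat matrix is symmetric and stochastic, and $\mu_i^+$ is a mixture of averages of $y$ over intervals containing $i$.*

*Proof.* (a) Let $\varphi,\psi$ be the positive solutions of $\Delta_1X=vX$ that vanish at $0$ and at $n$ respectively, normalized by $\varphi_{l+1}\psi_l-\varphi_l\psi_{l+1}=1$. They are convex and monotone, and $G_{il}=\varphi_i\psi_l$ for $i\le l$. So $G_{i\cdot}$ peaks at $i$, where its slope drops by $1-v_ig_i$. This gives all claims except the product bound. For that bound, note that $l\mapsto\varphi_l\psi_i-\varphi_i\psi_l$ starts at $i$ with value 0 and slope 1, and is then convex. Hence $\varphi_l\psi_i\ge l-i$.

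(b) Sum by parts, with $\pi_i(0)=G_{i1}$ and $\pi_i(n)=G_{i,n-1}$.

(c) The first bound follows from $1\ge\sum_lG_{il}v_l\ge(g_i-r)\sum_{|l-i|\le r}v_l$. For the second, insert a tent function into
$$1/g_i=\min\Big\{\sum_l(\nabla\phi_l)^2+\sum_lv_l\phi_l^2:\ \phi_i=1,\ \phi_0=\phi_n=0\Big\}. \tag{3}$$

(d) The hat matrix is the inverse of a symmetric M-matrix with unit row sums; the case $v_l=0$ follows by continuity. For the $i$th unit vector as data, $R_l\ge0$ for $l<i$ and $R_l\le0$ for $l\ge i$. So the $i$th row is unimodal with its peak at $i$. ∎

Put $\kappa=\log\log n$. We write $x\lesssim x'$ if $x\le\kappa^Cx'$ for some constant $C$, and $x\approx x'$ if also $x'\lesssim x$. We call $\lambda$ *moderate* if $(\log n)^{1/5}\le\lambda\le(\log n)^C$. In that case $\kappa$ is smaller than every positive power of $\lambda$, and $\delta$ is smaller than every negative power.

A bound holds *near* a bounded deterministic set of indices if, for each fixed $C$, it holds within distance $(\log n)^C$ of that set. Two such bounds hold for every deterministic $f$.

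* **(N1)** $|W_l-W_i|\le\kappa\sqrt{|l-i|}$ for all near $i$ and all $0\le l\le n$.
* **(N2)** For every $r\geq1$, each near interval of length $3r\kappa^2$ contains some $[i-r,i+r]$ with $|\Delta_rY_i|\ge\sqrt r$.

Indeed, by the maximal inequality on dyadic blocks, (N1) fails at a given $i$ with probability $O(e^{-\kappa^2/4}\log n)$. An interval as in (N2) contains $\lfloor\kappa^2\rfloor$ independent trials, each failing with probability less than $0.6$. A union bound proves both claims.

Let $\nu$ be the fit to $\varepsilon$ with the current weights. By (N1) and Lemma 2.1(b,d), at every step and every near $i$,
$$|N_i|\le\kappa\sqrt{2g_i},\qquad|\nu_i|\le\kappa. \tag{4}$$

Finally, let $\lambda\ge1$. Since AR commutes with adding a constant, we may take $f$ bounded. Then $|R_i|\le\|y\|_1=O(n)$. Once $t_i\le n^{-3/2}$, we therefore have $\rho_i\le1/2$ forever, and $i$ is discarded. So selected sites have $t_i>n^{-3/2}$ at all steps, while the others eventually stay below this level. In particular, a site is discarded if $\rho_i$ eventually stays below a constant less than one.

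## 3. Pure Noise

### 3.1 The cascade of bandwidths

Let $\lambda$ be moderate. Put $e_k=(3/2)^k-1$ and $h_k=\lambda^{e_k}$, so that $h_{k+1}^2=\lambda h_k^3$. The quantity $g_i$ is a local bandwidth, and Lemma 2.1(c) gives $g_i^{(1)}\le2h_1$. At later steps the weights depend on the noise that they smooth. The following implication avoids any need for independence.

> **(C)** Fix $k$. Suppose that $|R_i^{(k)}|\lesssim\sqrt{h_k}$ at all near sites outside a bounded number of intervals of length $O(h_k^{3/2})$. Then $g_i^{(k+1)}\lesssim h_{k+1}$ at all near sites.

To prove it, choose $r\approx h_k$ so large that $|R_i^{(k)}|\le\sqrt r/8$ outside the exceptional intervals. By (N2), each interval of length $3r\kappa^2$ that avoids them contains a point where $|\Delta_r(Y+R)|\ge\sqrt r/2$. By (2) and the Cauchy–Schwarz inequality, $\sum(\theta_l^{(k)})^2\ge1/(4r^2)$ on that interval.

Since $h_k^{3/2}=o(h_{k+1})$, a window of radius $h_{k+1}$ contains $\gtrsim h_{k+1}/h_k$ disjoint such intervals. On this window $\sum v_l\gtrsim h_{k+1}/(\lambda h_k^3)=1/h_{k+1}$. Lemma 2.1(c) now gives (C).

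Suppose that $g^{(k)}\lesssim h_k$. By Lemma 2.1(a), a bounded jump at distance at least $h_k^{3/2}$ from $i$ contributes $\lesssim\sqrt{h_k}$ to $R_i^{(k)}$. Together with (4), this verifies the hypothesis of (C). Induction yields

**Proposition 3.1.** *If $\lambda$ is moderate and $f$ has a bounded number of bounded jumps, then $g_i^{(k)}\lesssim h_k$ near the jumps, for each fixed $k$.*

### 3.2 Large penalties

For $0\le i\le n$ let
$$U_i=\max_r\frac{(W_i-W_{i-r})^2}r+\max_r\frac{(W_{i+r}-W_i)^2}r,$$
where an empty maximum is zero. Fix $\vartheta>1$. By the maximal inequality on blocks of ratio $\vartheta$, each term exceeds $x$ with probability $O(e^{-x/(2\vartheta)}\log n)$. The two terms are independent, so $\max_iU_i\le2(1+\gamma)\log n$ for every fixed $\gamma>0$.

Each segment has two endpoints, which gives $\|P_S\varepsilon\|^2\le\frac12\sum_{i\in S\cup\{0,n\}}U_i$. Let $Z$ be a deterministic set of near sites. Applying (N1) on $Z\cup\{0,n\}$, we obtain for all $S$ simultaneously
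$$\|P_S\varepsilon\|^2\le(1+\gamma)|S\setminus Z|\log n+\kappa^2(|S\cap Z|+2). \tag{5}$$

After sufficiently many steps, the fit $\nu$ to the noise satisfies
$$\|\nu-P_{\hat S}\nu\|_\infty\le\sum_{i\notin\hat S}v_i|N_i|\le n^{-2}\|\varepsilon\|_1\le1/n.$$
Summation by parts then gives
$$\sum_iv_iN_i^2=\langle\varepsilon-\nu,\nu\rangle\le\|P_{\hat S}\varepsilon\|\,\|\nu\|-\|\nu\|^2+1\le\tfrac14\|P_{\hat S}\varepsilon\|^2+1. \tag{6}$$
This is where the factor 4 enters.

Let $\lambda\ge c\log n$ with $c>1/4$. Suppose that $|\hat S\cap Z|$ is bounded and that
$$\limsup_k\ \max_{i\notin Z}\sqrt{v_i/\lambda}\,|R_i-N_i|=o(1). \tag{7}$$
Assume that $S'=\hat S\setminus Z$ is nonempty. By (1) and (5)–(7), the mean of $(t_i^+/t_i)^2$ over $S'$ is eventually at most $(1+\gamma)/(4c)+o(1)$. This is less than one for small $\gamma$. The geometric mean is no larger, so $\prod_{i\in S'}t_i\to0$. That contradicts $t_i>n^{-3/2}$, and we have shown

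**Proposition 3.2.** *Let $\lambda\ge c\log n$ with $c>1/4$. If $|\hat S\cap Z|$ is bounded and (7) holds, then $\hat S\subset Z$.*

### 3.3 Small penalties

We now prove Theorem 1(b). The claim for $S_0$ is immediate, because isolating the largest observation lowers the residual sum of squares by $(2-o(1))\log n$.

For AR we use a standard fact. Let $m\to\infty$ orthogonal signals have a common squared norm of at most $(2-\gamma)\log m$. Then the uniform mixture of the corresponding laws of $y$ approaches pure noise in total variation. See [6, Lemma 6.2]; smaller norms reduce to the case treated there by adding independent noise.

It therefore suffices to construct a signal on which AR selects a site, with $\|f\|^2\le(2-\gamma)\log n$ and with support in an interval of polylogarithmic length. We then take $n^{1-o(1)}$ disjoint translates in the middle half of the sequence. All estimates are uniform over these translates. By passing to subsequences, we may treat two ranges of $\lambda$ separately.

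**The range $\lambda\le(\log n)^{1/5}$.** Let $f_p=\sqrt{\log n}$, and let $f$ vanish elsewhere. Suppose that $t_{p-1},t_p\ge1$, as holds initially. The fit $\mu$ to $f$ is nonnegative and has total mass $f_p$. The normal equations give $\sum_{l>p}\mu_l\le\lambda(\mu_p-\mu_{p+1})$, and likewise on the left. Hence $\mu_p\ge f_p/(1+2\lambda)$ and $\mu_p-\mu_{p\pm1}\ge\mu_p/(1+\lambda)$. By (4), both sites have
$$t^+\ge f_p/(1+2\lambda)^2-2\kappa\ge1 .$$
So both are selected.

**The moderate range.** We construct two sites that stand out during the cascade and then enclose a segment of energy just above $8\lambda$. Put
$$h=h_9,\qquad H=\lambda h,\qquad L=\lceil\lambda^3h\rceil,\qquad a^2L=(8+\gamma)\lambda,\qquad b=\lambda^{2/5}.$$
For $\sigma_2=\sigma_1+L$, define $f$ through
$$F_l=a\min\{(l-\sigma_1)_+,L\}-\sum_{\sigma\in\{\sigma_1,\sigma_2\}}\Big[2\kappa\big(\sqrt H-\sqrt{|l-\sigma|}\big)_++b\,\mathbf 1(l=\sigma)\Big].$$
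Then $\|f\|^2=(8+\gamma+o(1))\lambda$, which is small enough if $\gamma$ is small. Note that $a\le H^{-1/2}$.

*The other sites.* Let $k\le9$, let $i\ne\sigma_1,\sigma_2$, and suppose that $g^{(k)}\lesssim h_k$. We bound $R_i^{(k)}$ by Lemma 2.1(b). The noise and the square roots contribute $\lesssim\sqrt{g_i}$. The first term of $F$ contributes at most $2ag_i$. Each indicator contributes $b\pi_i(\sigma)$, which is at most $bg_i/\lambda$ for $k=1$ and at most $\sqrt{h_2}$ always. Thus $|R_i^{(k)}|\lesssim\sqrt{h_k}$. By (C) and induction,
$$g^{(k)}\lesssim h_k,\qquad t_i^{(k)}\lesssim h_k^{-3/2}\qquad(k\le9,\ i\neq\sigma_1,\sigma_2).$$

*The two marked sites.* For $x=|l-\sigma|\ge1$, (N1) gives
$$Y_l-Y_\sigma\ge b+\sqrt{\min(x,H)}-C\kappa x/\sqrt H .$$
At step $k\le9$, choose an integer $r\approx h_k$ with $g_{\sigma\pm r}\le r/2$. By Lemma 2.1(a,b),
$$\sum_l\pi_\sigma(l)\min(x,r)=2g_\sigma-G_{\sigma,\sigma+r}-G_{\sigma,\sigma-r}\ge g_\sigma .$$
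Since $\sqrt{\min(x,H)}\ge\min(x,r)/\sqrt r$, it follows that
$$R_\sigma\ge b(1-v_\sigma g_\sigma)+g_\sigma/(2\sqrt r).$$
Lemma 2.1(c) also gives $1/g_\sigma\lesssim v_\sigma+1/h_k$. Hence $\beta_k=h_k^{3/2}t_\sigma^{(k)}$ satisfies
$$\beta_1\gtrsim\lambda^{3/20},\qquad\beta_k\gtrsim\min(h_k,\beta_{k-1}^2).$$
The exponent $\frac3{20}2^{k-1}$ first exceeds $e_k$ at $k=9$. So $t_\sigma^{(9)}\gtrsim h^{-1/2}$, and $Lv_\sigma\gtrsim\lambda^2$ in the next step.

*Persistence.* We show that two properties persist from now on: $Lv_\sigma\ge2$ at both marked sites, and $t_i\le\lambda h^{-3/2}$ at the other sites of $[\sigma_1-\lambda L,\sigma_2+\lambda L]$.

These properties imply $g_i\le3\lambda L$ on that interval, and hence $|R_i|\lesssim aL$. The unmarked sites thus have $\rho_i\lesssim\lambda^2/h\to0$, and together they have $\sum|\theta_i^+|\lesssim a\lambda^8/h=o(a)$. On each of the two outer pieces, the mean of $\mu^+$ is an increment of $Y+R$ divided by $\lambda L$. It is therefore $o(a)$. So $\mu^+=o(a)$ on the outer pieces, and $\mu^+=\xi+o(a)$ between the marked sites, for some $\xi$.

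Now $R_{\sigma_2}-R_{\sigma_1}=L(\xi-a+o(a))$ and $R_\sigma=\theta_\sigma^+/v_\sigma$. This gives
$$\xi\Big(1+\frac1{Lv_{\sigma_1}}+\frac1{Lv_{\sigma_2}}\Big)=a+o(a).$$
Hence $\xi\ge a/2-o(a)$, and $Lv_\sigma^+\ge(1-o(1))a^2L/(4\lambda)\ge2$. Both marked sites are selected, which proves Theorem 1(b).

## 4. Signals with Jumps

Let $\lambda$ be moderate and $\alpha\ge0$. Define
$$M_0=1,\qquad M_k=M_{k-1}^2\max(\sqrt{h_k},\lambda^{-\alpha}h_k)/\lambda .$$
Suppose that $f$ has a bounded number of jumps, all of size $O(\lambda^{-\alpha})$. Then (1), (4) and Proposition 3.1 give, for each fixed $k$,
$$t_i^{(k)}\lesssim M_k\quad\text{near the jumps}. \tag{8}$$

Let $j$ be the index with $e_j=e$, so that $2\alpha<e\le3\alpha+\frac12$. Then $M_k=h_k^{-3/2}$ for $k<j$, and $M_j=\lambda^{-\alpha}/h_j$. For $k\ge j$ we have $M_{k+1}/M_k=\lambda^{-1-\alpha}M_kh_{k+1}$. For $k=j,j+1,j+2$ these ratios are powers of $\lambda$ with exponents
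$$\frac e2-2\alpha-\frac12\le-\frac14,\qquad\frac{7e}4-4\alpha-\frac14,\qquad\frac{37e}8-8\alpha+\frac58>0 .$$
Let $q\in\{j+1,j+2\}$ be the first index with $M_{q+1}>M_q$, and put $\Lambda=\lambda^{1+\alpha}/M_q$. These exponents show that
$$\Lambda=\lambda^{B(\alpha)},\qquad h_q\le\Lambda<h_{q+1},\qquad\Lambda\ge\lambda^{5/4+2\alpha}h_j. \tag{9}$$

### 4.1 Short segments

Let $f$ equal $a$ on an interval of polylogarithmic length $L$ and vanish elsewhere, with $|a|=O(\lambda^{-\alpha})$. By Lemma 2.1(b), $|R_i-N_i|\le|a|L$. So at every step and every near site,
$$\rho_i\le t_i|a|L/\lambda+\kappa\sqrt{2/\lambda}.$$
Consequently the bound
$$t_i\le(1-\gamma)\lambda/(|a|L) \tag{10}$$
persists once it holds, and the site is then discarded. By (8), it holds at step $q$ for all near sites if $L\le\lambda^{B(\alpha)-\gamma}$.

At distance $d\ge L^2$ from the interval, Markov's inequality gives
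$$|R_i-N_i|\le|a|L\min(1,2g_i/d)\le|a|\sqrt{2g_i}.$$
So (7) holds when $Z$ consists of the sites within distance $L^2$. Proposition 3.2 now yields

**Proposition 4.1.** *If $L\le\lambda^{B(\alpha)-\gamma}$, or if (10) holds at all near sites at some step, then all near sites are discarded. If also $\lambda\ge c\log n$ with $c>1/4$, then $\hat S=\emptyset$.*

This proves the negative half of Theorem 3.

It also proves Corollary 4. By Theorem 1(b), eventually $\lambda\ge\frac15\log n$. If $\lambda\ge(\log n)^{A+1}$, we use $G_{iL}\le\sqrt{g_iL}$ to get $\rho_i\le\sqrt{a^2L/\lambda}+\kappa\sqrt{2/\lambda}\to0$ at all near sites. Otherwise we pass to a subsequence with $\lambda=(\log n)^{s+o(1)}$. Proposition 4.1 then applies with $\alpha=0.9A/s$, because $B(\alpha)>5\alpha$.

### 4.2 Long segments

Let $f$ be as in (8), with a jump $a=a_0\lambda^{-\alpha}$ at $\tau$. By symmetry we take the constant $a_0$ to be positive. Fix $\eta>0$ with $\eta\le\min(1/30,\,e/2-\alpha)$ and $\lambda^{2\eta}\Lambda\le h_{q+1}$. Put
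$$D=\lambda^\eta h_j,\qquad H=\lambda^{2\eta}\Lambda,\qquad L_1=\min(\tau,\lambda^\eta\Lambda).$$
Let $I$ and $Z$ be the sets of sites within distance $D$ and $H$ of $\tau$. We assume that $\tau/\Lambda$ is bounded away from zero, that $n-\tau\ge H$, and that $Z$ contains no other jump. We also assume that at every step
$$|R_i-aG_{i\tau}|\le2\kappa\sqrt{g_i}\qquad(i\in Z). \tag{11}$$
For a single jump, (11) follows from (4). Write
$$g=g_\tau,\qquad m=\max_It_i,\qquad\bar t=\max_{Z\setminus I}t_i,\qquad u=\frac{\lambda}{aL_1m}.$$
We have $a\sqrt{h_j}\ge a_0\lambda^\eta$, and (9) gives $\lambda D/(a^2L_1)\to0$. We first record three consequences of (11).

**(F1)** On $Z$ we always have $\rho_i\le agt_i/\lambda+2\kappa/\sqrt\lambda$. If $g\ge\lambda^\eta D$, the Lipschitz bounds give $R_i=(1+o(1))ag$ on $I$. In that case $m^+\ge(1-o(1))agm^2/\lambda$, and Lemma 2.1(c) with radii $L_1$ and $H$ yields
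$$u^+\le(1+o(1))\Big(u^2+\frac{\lambda}{a^2L_1m^2}\sum_Zt_i^2\Big). \tag{12}$$

**(F2)** If $\max(16g,h_j)\le r\le L_1$, then $\sum_{|i-\tau|<r}t_i^+\ge a/2$. Indeed, $\Delta_r(Y+R)_\tau\ge ar-4ag-C\kappa\sqrt r\ge ar/2$, and (2) applies.

**(F3)** For each fixed $k$ there are $z_i\ge0$ with $\sum z_i\le a$ and $t_i^{(k)}\lesssim h_k^{-3/2}+z_i$ on $Z$. Consequently, for $J\subset Z$,
$$\sum_J(t_i^{(k)})^2\lesssim|J|h_k^{-3}+a\max_Jt_i^{(k)}. \tag{13}$$
This follows by induction from $t_i^+\le a\pi_\tau(i)+2\kappa v_i\sqrt{g_i}+\delta$. If $z_i\le h_k^{-3/2}$, the middle term is $\lesssim h_{k+1}^{-3/2}$ by Proposition 3.1. Otherwise it is at most $t_i\lesssim z_i$. The new $z$ is $(z+a\pi_\tau)/2$.

**Emergence of the jump.** At step $j$, apply (F2) with $r\approx h_j$. By (8), each term of the sum is $\lesssim a/h_j$. So there is a set $I_0\subset I$ of $\gtrsim h_j$ sites on which $t_i^{(j)}\ge a/(8r)$. Outside $I$, Lemma 2.1(a) gives $|R_i|\lesssim ah_j^2/D+\sqrt{h_j}\lesssim\lambda^{-\eta}ah_j$. Thus, for $k=j$,
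$$t_i^{(k)}\gtrsim M_k\ \text{ on }I_0,\qquad\bar t^{(k)}\lesssim\lambda^{-\eta}M_k. \tag{14}$$
Suppose that (14) holds for some $k<q$. We have $aM_k/\lambda\lesssim1/h_{k+1}$ by the definition of $q$. So Lemma 2.1(c), (8) and (13) give $1/g^{(k+1)}\lesssim1/h_{k+1}$. Hence $g^{(k+1)}\approx h_{k+1}\geq\lambda^{3/4}h_j$. By (F1), the first half of (14) passes to $k+1$. So does the second half, because $|R_i|\lesssim ah_{k+1}$ on $Z$. Therefore (14) holds for $k=q$.

**Separation from the other sites.** Assume now that $u\le1-\gamma$ after step $q$. We claim that after each fixed step $k\ge q$,
$$u\le1-\gamma,\qquad m\gtrsim M_q,\qquad t_i\gtrsim m\ \text{ on }I_0,\qquad\bar t\lesssim\lambda^{-(k-q+1)\eta}m. \tag{15}$$
For $k=q$ this follows from (8) and (14). Suppose that it holds for $k$.

Averaging (F3) over $I_0$ gives $m\lesssim a/h_j$. Moreover $1/L_1\lesssim1/\Lambda\lesssim am/\lambda$ and $Hh_k^{-3}\le\lambda/H\lesssim\lambda^{-2\eta}am$. So (13) and Lemma 2.1(c) give
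$$\sum_{Z\setminus I}t_i^2\lesssim\lambda^{-\eta}am,\qquad\frac1g\lesssim\frac{am}\lambda\lesssim\frac1{\lambda h_j}.$$
Hence $g\ge\lambda^\eta D$. By (F1), $m^+\gtrsim m$, and $t_i^+\gtrsim m^+$ on $I_0$. Also $\bar t^+/m^+\lesssim(\bar t/m)(\bar t/m+\lambda^{-1/2})+\delta/m$. In (12), the sites of $I$ contribute $O(\lambda D/(a^2L_1))=o(1)$, and the other sites contribute $\lesssim\lambda^{-\eta}u$. So $u^+\le u^2+o(1)\le1-\gamma$, which proves (15) for $k+1$.

**Persistence.** After a fixed number of steps, (15) gives
$$u\le1-\gamma,\qquad\bar t\le H^{-3}. \tag{16}$$
We show that (16) then holds forever. Whenever $u\le1$, Lemma 2.1(c) gives
$$g\le D+\lambda/m^2\le D+a^2L_1^2/\lambda\le H^2. \tag{17}$$
By (F1), every site of $Z$ with $t_i\le H^{-3}$ then has $\rho_i\le1/2$, so it stays below this level.

If $g\ge\lambda^\eta D$, then (12) again gives $u^+\le u^2+o(1)$. Otherwise apply (F2) with $r=\lambda^{2\eta}D$. The sites outside $I$ contribute $o(a)$ to the sum, so $m^+\ge a/(5D)$ and $u^+=o(1)$. In both cases (16) persists, and $m$ never falls below $\lambda/(aL_1)$. We obtain

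**Proposition 4.2.** *Under the assumptions of this subsection, if $u\le1-\gamma$ after step $q$, then $\hat S\cap Z$ is a nonempty subset of $I$.*

If $\tau\ge\lambda^{B(\alpha)+\gamma}$ and $\eta\le\gamma$, then (14) gives $u\lesssim\lambda^{-\eta}$ after step $q$. This completes the proof of Theorem 3.

### 4.3 Jumps of fixed size

Now let $\alpha=0$ and $\eta=1/30$, so that $j=1$, $q=2$ and $\Lambda=\lambda^{7/4}$. Assume that both segments adjacent to $\tau$ are longer than $\lambda^{3/2}$. For $|i-\tau|\le\lambda^{4/3}$, up to errors below every negative power of $\lambda$,
$$G^{(1)}_{il}=\frac{e^{-\omega|i-l|}}{2\sinh\omega},\qquad2\cosh\omega=2+\frac1\lambda,\qquad\omega\sim\lambda^{-1/2}. \tag{18}$$

**The sharp constant.** Suppose that there is a single jump. By (4) and (18), the largest near $t_i^{(1)}$ is $(1+o(1))a/(2\sqrt\lambda)$, and this value is attained in $I$.

The Gaussian vector $N^{(1)}$ has covariance $GTG$, whose operator norm is at most $\lambda/4$. By (18), its variances for $|i-\tau|\le\lambda^{4/3}$ are $(1+o(1))\sqrt\lambda/4$. Fix $x<x'$, and let $J=\tau+h_2[x,x']$. Then $\sum_J(N_i^{(1)})^2$ has mean of order $\lambda^{7/4}$ and variance $O(\lambda^{11/4})$. The signal adds a vector of squared norm $O(\lambda^{3/2})$. So at step 2,
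$$h_2\sum_Jv_i\to(x'-x)/4\quad\text{in probability}.$$

Rescaling (3) by $h_2$ now gives
$$h_2/g^{(2)}\to\min\Big\{\int(\phi'^2+\phi^2/4):\ \phi(0)=1\Big\}=1 .$$
Here the upper bound follows from compactly supported test functions. For the lower bound, the rescaled minimizers have bounded Dirichlet energy. So they converge locally uniformly along subsequences, and lower semicontinuity applies.

By (F1), (4) and Proposition 3.1, both $m^{(2)}$ and the largest near $t_i^{(2)}$ equal
$$(1+o(1))\,\frac{a^2}{4\lambda}\cdot\frac{ah_2}{\lambda}=(1+o(1))\,\frac{a^3}{4\lambda^{3/4}}. \tag{19}$$
If $L\le(4-\gamma)\lambda^{7/4}/a^4$, this implies (10), with a smaller $\gamma$. Proposition 4.1 then gives $\hat S=\emptyset$, and it covers $L\le\lambda^{3/2}$ directly. If $L\ge(4+\gamma)\lambda^{7/4}/a^4$, then (19) verifies the hypothesis of Proposition 4.2.

**The selected site.** We now assume the hypotheses of Proposition 4.2 and show that only $\hat\tau$ survives in $I$. Let $\bar f$ be the midpoint of the two levels, and put $Q_i=\sum_{l\le i}(\bar f-y_l)$. Then $\hat\tau$ maximizes $Q$ between the neighboring change points, and
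$$Q_i-Q_\tau=-a|i-\tau|/2-(W_i-W_\tau).$$
This two-sided random walk has negative drift and an almost surely unique maximum. Therefore
$$|\hat\tau-\tau|\le\kappa,\qquad Q_{\hat\tau}-Q_i\ge|i-\hat\tau|/\kappa. \tag{20}$$

At step 1, (18) gives $\mu_i-\bar f=O(\lambda^{-1/6})$ for $|i-\tau|\le\lambda^{1/3}$, since the noise part has variance $O(\lambda^{-1/2})$. The increments of $R-Q$ are $\mu_i-\bar f$. So on this range $R_{\hat\tau}-R_i\ge|i-\hat\tau|/(2\kappa)$ and $R_i\sim a\sqrt\lambda/2$. On the rest of $I$, (18) and (11) give $R_{\hat\tau}-|R_i|\gtrsim\lambda^{1/3}$. Hence $x_i=\log(t_{\hat\tau}/t_i)$ satisfies
$$x_i^{(1)}\ge\lambda^{-3/4}|i-\hat\tau|\qquad(i\in I).$$

Let $\|t\|$ denote the Euclidean norm over the sites within distance $\lambda$ of $\tau$. By (11),
$$\|t^+\|\le a+2\kappa\|t\|/\sqrt\lambda+o(1).$$
So $\|t^{(k)}\|=O(\kappa)$, uniformly in $k\ge1$. At every later step, Lemma 2.1(c) and (F1) therefore give $R_{\hat\tau}\gtrsim\lambda$. By (4), the increments of $R$ on $I$ are $O(\kappa)$. As long as $t_i^+>H^{-3}$, it follows that
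$$x_i^+\ge2x_i-\lambda^{-4/5}|i-\hat\tau|\ge\tfrac32x_i .$$
Since $t_{\hat\tau}=O(\kappa)$, every other site of $I$ falls below $H^{-3}$ and is discarded. Thus $\hat S\cap Z=\{\hat\tau\}$.

Eventually $\sum_Zt_i^2\le2m^2$, and (12) gives $\limsup_ku=O(\lambda/L_1)$. Then $m$ is bounded below by a constant, and $g=O(\lambda)$ by (17). For $i\notin Z$, Lemma 2.1(a) gives $G_{i\tau}^2\le g^2g_i/H$, so eventually
$$\sqrt{v_i/\lambda}\;aG_{i\tau}=O(\sqrt{\lambda/H})=o(1). \tag{21}$$
This is (7), and Proposition 3.2 completes the proof of Theorem 2.

**Several jumps.** In the setting of Theorem 1(a), we run these arguments at all $K$ jumps simultaneously. Only (11) needs to be checked.

At each step $g_{\tau_l}\le\lambda^{2.6}$ for all $l$. This follows from Proposition 3.1 for the first two steps, and from (17) afterwards. It uses only the output of the preceding step. For $i$ in the set $Z$ of one jump and any other jump $\tau'$, Lemma 2.1(a) then gives
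$$G_{i\tau'}=O\big(\lambda^{3.9}(\log n)^{-4}\big)\sqrt{g_i}=o(\sqrt{g_i}).$$
So (11) holds at every step, by induction. By (14), $u\to0$ after step 2. We now apply (21) and Proposition 3.2 to the union of the sets $Z$, and obtain $\hat S=\{\hat\tau_1,\dots,\hat\tau_K\}$. For $K=0$ this is Proposition 3.2 with $Z=\emptyset$.

### 4.4 Exact segmentation

It remains to identify $S_0$. The argument follows the classical lines of [14].

Let $r=\lceil(\log n)^2\rceil$. The set $S_0$ has a site within distance $r$ of each jump $\tau$. Otherwise, adding $\tau-r$, $\tau$ and $\tau+r$ would lower the residual sum of squares by at least $(1-o(1))a^2r/2>3\lambda_0$.

Let $S^*$ be the true set of jumps. Comparing $S_0$ with $S^*$, and using (5) with $Z$ the union of these neighborhoods, gives
$$\lambda_0(|S_0|-K)\le\|P_{S_0\cup S^*}\varepsilon\|^2\le(1+\gamma)(|S_0|-K)\log n+\kappa^2(|S_0|+K+2).$$
Since $c_0>1$, this forces $|S_0|=K$. By (N1), the fitted levels are then within $O(\kappa/(\log n)^2)$ of the true levels.

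Keep these levels fixed, and move a selected site $s$ to the corresponding $\hat\tau$. The residual sum of squares changes by
$$-2|a|(Q_{\hat\tau}-Q_s)+O\big(\kappa^2(\log n)^{-2}|s-\hat\tau|\big).$$
By (20) this is negative unless $s=\hat\tau$. Theorem 1 is proved. ∎

## 5. Discussion

The rescaling factor between AR and the $L_0$ criterion has two different values in segmentation. For false positives it is exactly 4, although the design is far from orthogonal. For well separated jumps, the penalty $\lambda=\frac13\log n$ used in [7] is asymptotically valid and gives the dynamic programming solution itself.

For power the factor diverges. A split at $L$ lowers the $L_0$ criterion once $a^2L>(1+o(1))\lambda_0$, whereas (19) places the threshold of AR at $L=4\lambda^{7/4}/a^4$. Equating the two gives
$$\lambda_0/\lambda=4^{4/7}\lambda_0^{3/7}|a|^{-8/7},$$
which grows like $(\log n)^{3/7}$. For $n=500$, $\lambda_0=2\log n$ and $a=1$ this is about 6.5, close to the factor 6 found in [7]. The agreement is only suggestive, since $\lambda\approx2$ is far from the limit and that calibration used warm starts. Likewise, the construction in Section 3.3 requires extremely large $n$.

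Several questions remain open. We have not analyzed warm starts along increasing penalties, which may avoid the cascade. For short interior segments we proved only the negative half of the detection boundary. Finally, Theorem 3 follows the cascade for a fixed number of steps. It does not cover jumps as small as a negative power of $n$, where a different boundary may apply.
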